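# A short convergence proof for a multistep Mann-type extragradient algorithm for solvable systems of hierarchical variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Ceng et al. on a multistep Mann-type extragradient algorithm in a real Hilbert space. Under their assumptions on the mappings and control sequences, the iterates converge strongly to the unique solution of a system of hierarchical variational inequalities, provided that this system is solvable. One closedness lemma handles all the constraints, and one energy inequality yields convergence without a preliminary boundedness argument. The only result used without proof is the existence of the resolvents that define the algorithm. The argument also shows that their two assumptions on the generated sequence, namely that $\|x_{n+1}-x_n\|\to0$ and that $\{Sx_n\}$ is bounded, can be deleted.

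## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. The fixed point set of a mapping $T$ is written $\operatorname{Fix}(T)$. For $A:C\to H$, the solution set of the variational inequality problem is
$$\operatorname{VI}(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$
Korpelevich's extragradient method [1] approximates such points by two projection steps per iteration.

Given a bifunction $\Theta$, a function $\varphi$ and a mapping $B$, the generalized mixed equilibrium problem of Peng and Yao [2] asks for $x\in C$ with
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Bx,y-x\rangle\ge0,\quad\forall y\in C.$$
Its solutions form the set $\operatorname{GMEP}(\Theta,\varphi,B)$. For a set-valued mapping $R$, the solutions of the variational inclusion $0\in Bx+Rx$ form the set $\operatorname{I}(B,R)$.

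In 2013, Kong et al. [3] studied a system of hierarchical variational inequalities (SHVI) over $\operatorname{Fix}(T)\cap\operatorname{VI}(C,A)$. In 2014, Ceng et al. [4] added equilibrium problems, inclusions and countably many fixed point constraints. Their data are as follows, with the terminology recalled in Section 2.

(i) $A:C\to H$ is monotone and $L$-Lipschitzian, and $F:C\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, where $L,\kappa,\eta>0$. Moreover, $0<\mu<2\eta/\kappa^2$ and $0<\gamma\le\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$.

(ii) For $1\le k\le M$, the pair $(\Theta_k,\varphi_k)$ satisfies the conditions of Section 2.2, and $A_k:H\to H$ is $\mu_k$-inverse-strongly monotone.

(iii) For $1\le i\le N$, $R_i:C\to2^H$ is maximal monotone and $B_i:C\to H$ is $\eta_i$-inverse-strongly monotone.

(iv) $S,T_1,T_2,\ldots:C\to C$ are nonexpansive, $T:C\to C$ is a $\xi$-strict pseudocontraction, and $V:C\to H$ is $\rho$-Lipschitzian with $0\le\rho<1$.

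Put
$$\Omega=\bigcap_{n=1}^\infty\operatorname{Fix}(T_n)\cap\bigcap_{k=1}^M\operatorname{GMEP}(\Theta_k,\varphi_k,A_k)\cap\bigcap_{i=1}^N\operatorname{I}(B_i,R_i)\cap\operatorname{VI}(C,A)\cap\operatorname{Fix}(T).$$
The SHVI asks for $p\in\Omega$ such that
$$\langle(\mu F-\gamma V)p,w-p\rangle\ge0\quad\text{and}\quad\langle(\mu F-\gamma S)p,w-p\rangle\ge0,\quad\forall w\in\Omega.\tag{1.1}$$
Assuming that (1.1) is solvable, [4, Theorem 3.1] states that algorithm (3.1) below converges strongly to its solution. Besides conditions on the parameters, that theorem requires $A$ to be inverse-strongly monotone, $\{Sx_n\}$ to be bounded, and $\|x_{n+1}-x_n\|$ to tend to zero.

For related algorithms, Maingé [5] and Saejung and Yotkaew [6] avoid estimating $x_{n+1}-x_n$ along the whole sequence by passing to suitable subsequences. Aoyama and Kohsaka [7] and Cegielski et al. [8] give general frameworks for sequences of quasinonexpansive mappings. The closest recent work is that of Sulaver [9], who treats a different viscosity scheme by means of a descent estimate for finite $W$-mappings. We use her estimate and include its proof.

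In this paper, we prove the theorem of [4] without the three extra requirements just listed. The idea is to examine only those steps that neither end in a given small ball around $p$ nor make a prescribed amount of progress towards $p$. At such steps, a single inequality shows that the iterates are bounded, that all residuals tend to zero, and that a weak cluster point violates (1.1). Hence there are only finitely many such steps, and convergence follows by summation.

## 2 Preliminaries

Weak and strong convergence are denoted by $\rightharpoonup$ and $\to$. We use the identity
$$\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2\tag{2.1}$$
and the characterization of $P_Cx$ among the points of $C$ by
$$\langle x-P_Cx,y-P_Cx\rangle\le0,\quad\forall y\in C.\tag{2.2}$$

A mapping $Q:C\to2^H$, possibly with empty values, is *monotone* if $\langle f-g,x-y\rangle\ge0$ whenever $f\in Qx$ and $g\in Qy$. As in [4], a monotone $Q$ is called *maximal monotone* if $I+rQ$ has range $H$ for every $r>0$. Its resolvent $J_{Q,r}:H\to C$ is then defined by
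$$u=J_{Q,r}x\iff (x-u)/r\in Qu.\tag{2.3}$$
By (2.2), the normal cone $N_Cx=\{f:\langle f,y-x\rangle\le0\ \forall y\in C\}$ is maximal monotone with resolvent $P_C$. For $A:C\to H$ and $T:C\to C$ we have
$$\operatorname{VI}(C,A)=\operatorname{I}(A,N_C),\qquad\operatorname{Fix}(T)=\operatorname{I}(I-T,N_C).\tag{2.4}$$
The second equality holds because $Tx-x\in N_Cx$ means $x=P_CTx=Tx$.

A mapping $B:C\to H$ is *$\eta$-strongly monotone* if $B-\eta I$ is monotone. It is *$\zeta$-inverse-strongly monotone*, where $\zeta>0$, if
$$\langle Bx-By,x-y\rangle\ge\zeta\|Bx-By\|^2,\quad\forall x,y\in C.$$
In the latter case $B$ is monotone and $1/\zeta$-Lipschitzian.

### 2.1 Nonexpansive type mappings

A mapping is *nonexpansive* if it is $1$-Lipschitzian. A mapping $T:C\to C$ is a *$\xi$-strict pseudocontraction* [10], where $0\le\xi<1$, if $E=I-T$ satisfies
$$\|Tx-Ty\|^2\le\|x-y\|^2+\xi\|Ex-Ey\|^2,\quad\forall x,y\in C.$$
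Expanding the left side shows that $E$ is $\frac{1-\xi}{2}$-inverse-strongly monotone. This applies to nonexpansive mappings with $\xi=0$. Consequently, for $p\in\operatorname{Fix}(T)$ and $0\le s\le1-\xi$,
$$\|x+s(Tx-x)-p\|^2\le\|x-p\|^2-s(1-\xi-s)\|Ex\|^2\le\|x-p\|^2.\tag{2.5}$$

For $F$ as in (i), expanding the square shows that $I-\mu F$ is $(1-\tau)$-Lipschitzian. Taking a convex combination with $I$ gives the usual steepest-descent estimate [11]:
$$I-\epsilon\mu F\ \text{ is }(1-\epsilon\tau)\text{-Lipschitzian for }0\le\epsilon\le1.\tag{2.6}$$

For nonexpansive $T_k:C\to C$ and $\lambda_k\in(0,1)$, the $W$-mappings [12] are given by
$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.\tag{2.7}$$
Put $\omega_k=\lambda_1\cdots\lambda_k(1-\lambda_k)>0$.

**Lemma 2.1** (see [9, Theorem 3.1]) *Let $x\in C$, $p\in\bigcap_k\operatorname{Fix}(T_k)$ and $h_k=T_kU_{n,k+1}x-x$ for $k\le n$. Then*
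$$\|W_nx-p\|^2\le\|x-p\|^2-\sum_{k=1}^n\omega_k\|h_k\|^2.$$
*Moreover, $\|W_nx-x\|\le\|h_1\|$, and $\|T_kx-x\|\le\|h_k\|+\|h_{k+1}\|$ for $k<n$.*

*Proof* Let $\Delta_k=\|x-p\|^2-\|U_{n,k}x-p\|^2$, so that $\Delta_{n+1}=0$. By (2.1) and nonexpansiveness,
$$\Delta_k\ge\lambda_k\Delta_{k+1}+\lambda_k(1-\lambda_k)\|h_k\|^2.$$
Iterating gives the first assertion. The others follow from $U_{n,k}x-x=\lambda_kh_k$ and $\|T_kx-x\|\le\|h_k\|+\|U_{n,k+1}x-x\|$. $\square$

### 2.2 Mixed equilibrium problems

Let $\varphi:C\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Let $\Theta:C\times C\to\mathbb R$ satisfy, for all $x,y,z\in C$:

- (A1) $\Theta(x,x)=0$;
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

Assume also one of the following:

- (B1) for all $x\in H$ and $r>0$, some $y\in C$ satisfies $\Theta(z,y)+\varphi(y)-\varphi(z)+\frac1r\langle y-z,z-x\rangle<0$ for every $z\in C$ outside a bounded set;
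- (B2) $C$ is bounded.

Under these conditions the equilibrium resolvent is well defined [2, 13]. That is, for all $x\in H$ and $r>0$, there is a unique $u=T_r^{(\Theta,\varphi)}x\in C$ with $\varphi(u)<\infty$ and
$$\Theta(u,y)+\varphi(y)-\varphi(u)+\tfrac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in C.\tag{2.8}$$
This fact is needed to state the algorithm, and it is the only result we quote without proof.

As in [14], we regard the equilibrium problem as an inclusion. Put $Qu=\emptyset$ if $\varphi(u)=\infty$, and otherwise
$$Qu=\{f\in H:\Theta(u,y)+\varphi(y)-\varphi(u)\ge\langle f,y-u\rangle\ \ \forall y\in C\}.$$
If $f\in Qu$ and $f'\in Qu'$, take $y=u'$ and $y=u$ in the respective inequalities and add them. By (A2), $\langle f-f',u-u'\rangle\ge0$. Also, (2.8) says precisely that $(x-u)/r\in Qu$. Thus $Q$ is maximal monotone, and
$$T_r^{(\Theta,\varphi)}=J_{Q,r},\qquad\operatorname{GMEP}(\Theta,\varphi,B)=\operatorname{I}(B,Q).\tag{2.9}$$

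### 2.3 Monotone operators

The next three lemmas are forms of classical facts; see [15] for the first two and [1] for the third with $\alpha=0$. We prove them directly. In the first two, $Q:C\to2^H$ is maximal monotone.

**Lemma 2.2** *Let $B:C\to H$ be monotone and $\ell$-Lipschitzian. If $f_n\in(Q+B)w_n$, $f_n\to0$ and $w_n\rightharpoonup w$, then $w\in\operatorname{I}(B,Q)$.*

*Proof* Since $C$ is weakly closed, $w\in C$. Choose $r>0$ with $r\ell<1$ and put $q=J_{Q,r}(w-rBw)$. Then
$$f:=(w-q)/r+Bq-Bw\in(Q+B)q.$$
Monotonicity gives $\langle f_n-f,w_n-q\rangle\ge0$. In the limit,
$$0\ge\langle f,w-q\rangle\ge(1/r-\ell)\|w-q\|^2.$$
Hence $q=w$ and $f=0$. $\square$

**Lemma 2.3** *Let $B:C\to H$ be $\zeta$-inverse-strongly monotone and $p\in\operatorname{I}(B,Q)$. For $x\in C$ and $r>0$, the point $u=J_{Q,r}(x-rBx)$ satisfies*
$$\|u-p\|^2\le\|x-p\|^2-\Big(1-\frac r{2\zeta}\Big)\|x-u\|^2.$$

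*Proof* Put $b=Bx-Bp$. Since $(x-u)/r-Bx\in Qu$ and $-Bp\in Qp$,
$$\langle x-u,u-p\rangle\ge r\langle b,u-p\rangle\ge r\big(\zeta\|b\|^2-\|b\|\|x-u\|\big)\ge-\frac r{4\zeta}\|x-u\|^2.$$
Insert this in $\|x-p\|^2-\|u-p\|^2=\|x-u\|^2+2\langle x-u,u-p\rangle$. $\square$

**Lemma 2.4** *Let $A:C\to H$ be monotone and $L$-Lipschitzian, $p\in\operatorname{VI}(C,A)$, $\alpha\ge0$, $\nu>0$ and $\hat A=A+\alpha I$. For $v\in C$, put $y=P_C(v-\nu\hat Av)$ and $t=P_C(v-\nu\hat Ay)$. Then*
$$\|t-p\|^2\le\|v-p\|^2-\big(1-\nu(L+\alpha)\big)\big(\|v-y\|^2+\|y-t\|^2\big)+\tfrac12\nu\alpha\|p\|^2.$$

*Proof* Since $\langle Ay,y-p\rangle\ge\langle Ap,y-p\rangle\ge0$, we have $\langle\hat Ay,y-p\rangle\ge\alpha\langle y,y-p\rangle\ge-\alpha\|p\|^2/4$. Two applications of (2.2) now give
$$\langle v-y,y-t\rangle\ge\nu\langle\hat Av,y-t\rangle,$$
$$\langle v-t,t-p\rangle\ge\nu\langle\hat Ay,t-p\rangle\ge\nu\langle\hat Ay,t-y\rangle-\tfrac14\nu\alpha\|p\|^2.$$
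Insert these in
$$\|v-p\|^2-\|t-p\|^2=\|v-y\|^2+\|y-t\|^2+2\langle v-y,y-t\rangle+2\langle v-t,t-p\rangle,$$
and use $2\langle\hat Av-\hat Ay,y-t\rangle\ge-(L+\alpha)(\|v-y\|^2+\|y-t\|^2)$. $\square$

## 3 Main results

We now state the algorithm of [4] and prove its convergence.

**Theorem 3.1** *Assume* (i)–(iv), *and suppose that SHVI* (1.1) *has a solution. Let*
$$\{\lambda_n\},\{\epsilon_n\},\{\delta_n\},\{\beta_n\},\{\gamma_n\},\{\sigma_n\}\subset(0,1),\qquad\{\alpha_n\}\subset[0,\infty),\qquad\{\nu_n\}\subset(0,1/L).$$
*For $k\le M$ and $i\le N$, let $\{r_{k,n}\}_n$ and $\{\lambda_{i,n}\}_n$ lie in compact subsets of $(0,2\mu_k)$ and $(0,2\eta_i)$, respectively. Define $W_n$ by* (2.7) *and put $\hat A_n=A+\alpha_nI$. Starting from any $x_1\in C$, let*
$$\begin{cases}
u_n=T^{(\Theta_M,\varphi_M)}_{r_{M,n}}(I-r_{M,n}A_M)\cdots T^{(\Theta_1,\varphi_1)}_{r_{1,n}}(I-r_{1,n}A_1)x_n,\\
v_n=J_{R_N,\lambda_{N,n}}(I-\lambda_{N,n}B_N)\cdots J_{R_1,\lambda_{1,n}}(I-\lambda_{1,n}B_1)u_n,\\
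y_n=P_C(v_n-\nu_n\hat A_nv_n),\qquad t_n=P_C(v_n-\nu_n\hat A_ny_n),\\
z_n=\beta_nW_nx_n+\gamma_nt_n+\sigma_nTt_n,\\
x_{n+1}=P_C\big[\epsilon_n\gamma(\delta_nVx_n+(1-\delta_n)Sx_n)+(I-\epsilon_n\mu F)z_n\big].
\end{cases}\tag{3.1}$$
*Suppose that*

- (C1) $\sum_n\alpha_n<\infty$;
- (C2) $0<\liminf_n\nu_n\le\limsup_n\nu_n<1/L$;
- (C3) $\beta_n+\gamma_n+\sigma_n=1$ *and* $(\gamma_n+\sigma_n)\xi\le\gamma_n$ *for all* $n$;
- (C4) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$ *and* $\liminf_n\sigma_n>0$;
- (C5) $\liminf_n\delta_n>0$;
- (C6) $\epsilon_n\to0$ *and* $\sum_n\epsilon_n=\infty$.

*Then* (1.1) *has exactly one solution, and $\{x_n\}$ converges strongly to it.*

*Proof* Fix any solution $p$ of (1.1). Put $a_n=\|x_n-p\|^2$ and $e_n=\frac12\nu_n\alpha_n\|p\|^2$, so that $\sum_ne_n<\infty$.

By (2.9), the first two lines of (3.1) consist of $m=M+N$ steps of the same kind. Let $Q_k$ be the operator associated with $(\Theta_k,\varphi_k)$ for $k\le M$, and set
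$$(Q_{M+i},A_{M+i},\mu_{M+i},r_{M+i,n})=(R_i,B_i,\eta_i,\lambda_{i,n}),\quad 1\le i\le N.$$
Define
$$u_n^0=x_n,\qquad u_n^j=J_{Q_j,r_{j,n}}(I-r_{j,n}A_j)u_n^{j-1}\quad(1\le j\le m).$$
Then $u_n^m=v_n$, and we continue the list with $u_n^{m+1}=y_n$ and $u_n^{m+2}=t_n$. By (C3),
$$z_n=\beta_nW_nx_n+(1-\beta_n)s_n,\qquad s_n:=t_n+\frac{\sigma_n}{1-\beta_n}(Tt_n-t_n).$$
We collect all residuals in the quantity
$$D_n=\sum_{j=1}^{m+2}\|u_n^j-u_n^{j-1}\|^2+\sum_{k=1}^n\omega_k\|T_kU_{n,k+1}x_n-x_n\|^2+\|W_nx_n-s_n\|^2.$$
Finally, put
$$G_n=\gamma(\delta_nV+(1-\delta_n)S),\qquad g_n=G_np-\mu Fp,\qquad b_n=\langle g_n,x_{n+1}-p\rangle.$$
Then $K:=\sup_n\|g_n\|<\infty$. Since $\gamma\le\tau$, each $G_n$ is $(\tau-\theta)$-Lipschitzian, where $\theta:=\gamma(1-\rho)\inf_n\delta_n>0$.

**Step 1.** *There is $c>0$ such that, for all large $n$,*
$$a_{n+1}+cD_n+\epsilon_n(\theta a_{n+1}-2b_n)\le a_n+e_n.\tag{3.2}$$

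Condition (C3) gives $\sigma_n/(1-\beta_n)\le1-\xi$, so $\|s_n-p\|\le\|t_n-p\|$ by (2.5). Hence, by (2.1),
$$\|z_n-p\|^2\le\beta_n\|W_nx_n-p\|^2+(1-\beta_n)\|t_n-p\|^2-\beta_n(1-\beta_n)\|W_nx_n-s_n\|^2.$$
Apply Lemma 2.1 to the first term. To the second, apply Lemma 2.4 and then Lemma 2.3 for $j=m,\dots,1$. The numbers $\beta_n$, $1-\beta_n$, $1-\nu_n(L+\alpha_n)$ and $1-r_{j,n}/(2\mu_j)$ are eventually bounded below by a positive constant. Thus, for some $c>0$ and all large $n$,
$$\|z_n-p\|^2\le a_n-2cD_n+e_n.\tag{3.3}$$

Next, (2.2) and the last line of (3.1) give
$$a_{n+1}\le\big\langle\epsilon_n(G_nx_n-G_np)+(I-\epsilon_n\mu F)z_n-(I-\epsilon_n\mu F)p,\ x_{n+1}-p\big\rangle+\epsilon_nb_n.$$
Take $n$ so large that (3.3) holds and $\epsilon_n\tau\le\frac12$. Using (2.6) and $2st\le s^2+t^2$, we obtain
$$\begin{aligned}
2a_{n+1}&\le\epsilon_n(\tau-\theta)(a_n+a_{n+1})+(1-\epsilon_n\tau)\big(\|z_n-p\|^2+a_{n+1}\big)+2\epsilon_nb_n\\
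&\le(1-\theta\epsilon_n)(a_n+a_{n+1})-cD_n+e_n+2\epsilon_nb_n.
\end{aligned}$$
Dropping the term $-\theta\epsilon_na_n$ yields (3.2).

**Step 2.** *If $D_n\to0$ and $x_n\rightharpoonup w$ along an infinite set of indices, then $w\in\Omega$, and $x_{n+1}\rightharpoonup w$ along the same indices.*

All limits in this step are taken along these indices. The first sum in $D_n$ gives $u_n^j-x_n\to0$ for every $j$. By Lemma 2.1, the second gives $W_nx_n-x_n\to0$ and $T_kx_n-x_n\to0$ for every fixed $k$. The last term then gives $s_n-x_n\to0$. It follows that $z_n-x_n\to0$, and also that $Tt_n-t_n\to0$, because $\sigma_n\|Tt_n-t_n\|\le\|s_n-t_n\|$.

In particular, $x_n$, $v_n$ and $z_n$ are bounded along these indices. Since $z_n\in C$,
$$\|x_{n+1}-z_n\|\le\epsilon_n\|G_nx_n-\mu Fz_n\|\to0,$$
so $x_{n+1}\rightharpoonup w$.

By (2.3) and the fact that $0\in N_Cx$ for $x\in C$,
$$\begin{aligned}
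(u_n^{j-1}-u_n^j)/r_{j,n}+A_ju_n^j-A_ju_n^{j-1}&\in(Q_j+A_j)u_n^j&&(1\le j\le m),\\
(v_n-y_n)/\nu_n+Ay_n-Av_n-\alpha_nv_n&\in(N_C+A)y_n,\\
x_n-T_kx_n&\in(N_C+I-T_k)x_n&&(k\ge1),\\
t_n-Tt_n&\in(N_C+I-T)t_n.
\end{aligned}$$
The mappings $A_j$, $A$, $I-T_k$ and $I-T$ are monotone and Lipschitzian, and $r_{j,n}$ and $\nu_n$ are bounded away from zero. So every left side tends to $0$, while $u_n^j,y_n,x_n,t_n\rightharpoonup w$. Lemma 2.2, together with (2.4) and (2.9), gives $w\in\Omega$.

**Step 3.** *For each $d>0$ and all sufficiently large $n$,*
$$a_{n+1}\le\max\big\{d,\ a_n+e_n-\tfrac12\theta d\epsilon_n\big\}.\tag{3.4}$$

Otherwise, infinitely many $n$ satisfy (3.2) as well as
$$a_{n+1}>d\qquad\text{and}\qquad a_n+e_n<a_{n+1}+\tfrac12\theta d\epsilon_n.\tag{3.5}$$
We consider only these $n$. Combining (3.2) with (3.5) and dividing by $\epsilon_n$ gives
$$\frac{cD_n}{\epsilon_n}+\frac\theta2a_{n+1}<2b_n\le2K\sqrt{a_{n+1}}.\tag{3.6}$$
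Hence $a_{n+1}$ is bounded, $D_n=O(\epsilon_n)\to0$, and $b_n>\theta d/4$. By (3.5), $a_n$ is bounded too.

Pass to a subsequence along which $x_n\rightharpoonup w$ and $\delta_n\to\delta\in[0,1]$. Step 2 gives $w\in\Omega$ and $x_{n+1}\rightharpoonup w$. Therefore, by (1.1),
$$b_n\to\delta\langle(\gamma V-\mu F)p,w-p\rangle+(1-\delta)\langle(\gamma S-\mu F)p,w-p\rangle\le0.$$
This contradicts $b_n>\theta d/4$.

**Step 4.** *$x_n\to p$.*

Fix $d>0$. If $a_n>d$ for all large $n$, then (3.4) eventually reads $a_{n+1}\le a_n+e_n-\frac12\theta d\epsilon_n$. Summing would give $a_n\to-\infty$, by (C6). So $a_k\le d$ for arbitrarily large $k$. For any such $k$ beyond which (3.4) holds, induction gives
$$a_n\le d+\sum_{i=k}^{n-1}e_i,\quad\forall n\ge k.$$
Letting $n\to\infty$ and then $k\to\infty$, we get $\limsup_na_n\le d$. Since $d$ is arbitrary, $x_n\to p$. As $p$ was an arbitrary solution of (1.1), the solution is unique. $\square$

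**Corollary 3.1** ([4, Theorem 3.1]) *In the setting of Theorem* 3.1, *let $A$ be $\frac1L$-inverse-strongly monotone, let $\{\lambda_n\}\subset(0,b]$ with $b<1$, and let $\limsup_n\delta_n<1$. If $\{Sx_n\}$ is bounded and $\|x_{n+1}-x_n\|\to0$, then $\{x_n\}$ converges strongly to the unique solution of* (1.1).

*Proof* Such an $A$ is monotone and $L$-Lipschitzian, so Theorem 3.1 applies. $\square$

**Remark 3.1** The two conditions on $\{x_n\}$ in Corollary 3.1 hold automatically, since $x_n\to p$. Corollaries 3.1–3.3 of [4] are the cases $(F,\mu,\gamma)=(\frac12I,2,1)$, $(M,N)=(1,2)$ and $(M,N)=(1,1)$, so the same conditions can be deleted there.

**Remark 3.2** We know of no earlier proof of Corollary 3.1 other than that of [4]. The present argument compares with that proof, and with later methods for related schemes, as follows.

(a) In [4], membership of a weak cluster point in $\Omega$ is established by separate arguments for the inclusions, the equilibrium problems, the variational inequality and the two kinds of fixed point constraints. These use two demiclosedness principles, maximality of sums of monotone operators, and the theory of the limit mapping $W=\lim_nW_n$. Here Lemmas 2.1 and 2.2 replace all of these results. The single estimate (3.3) replaces the successive residual estimates (3.11)–(3.32) of [4].

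(b) The subsequence method of [5, 6], as implemented in [7, 9], first proves boundedness and then analyses a scalar recurrence. In [9], this analysis splits according to whether $\{a_n\}$ is eventually monotone. That proof also compares resolvents with different parameters, and it treats summable errors by comparison with a second orbit. None of these stages is needed here. Inequality (3.6) supplies boundedness at the indices where it is used, Lemma 2.2 is indifferent to the step sizes, and (3.4) absorbs the errors.

(c) The individual ingredients have earlier sources. Restricting attention to indices with little descent is the idea behind [5, 6]. Arguments based on descent outside a small ball occur in work on the hybrid steepest-descent method; see [16]. Lemma 2.1, and the observation that it permits arbitrary $\lambda_n\in(0,1)$, are in [9]. What is added here is their combination through (3.2), whose damping term involves $a_{n+1}$ and therefore lets Step 3 proceed without any prior information on the iterates.
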